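\documentclass{article}

\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DT}{\Delta_\Theta}
\newcommand{\DX}{\Delta_X}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rel}{\hat\ell}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Generalised Aggregation Beyond Mixability:\\ Tight Regret Bounds for Every Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The generalised aggregating algorithm with entropy $\Phi$ has constant regret
when the loss is $\Phi$-mixable \citep{Reid:2014}. Later work characterised
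this condition but left open what the algorithm does when it fails. We answer
this question with matching upper and lower bounds. At a fixed learning rate,
the regret is linear unless the loss is $\Phi$-mixable. With a tuned rate, it is
determined by a one-round mixability defect, up to constants that do not depend
on the entropy, the number $N$ of experts or the horizon $T$. For separable
entropies of regular growth we give an explicit formula and show that no rate
adapted to the past improves on it once $N\ge4$. In particular, the Tsallis
entropy of order $q>1$ has regret of order $\min\{T,(NT)^{1-1/q}\}$.
\end{abstract}

\section{Introduction}

An algorithm that combines expert predictions must decide how quickly to move
weight from one expert to another. Bayesian updating and Vovk's aggregating
algorithm control this movement with Shannon entropy. \citet{Reid:2014} allowed
any convex function $\Phi$ on the simplex in its place, and found a condition,
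$\Phi$-mixability, under which the resulting algorithm has constant regret. They
suggested that, after rescaling, any bounded entropy should serve for any
mixable loss.

It is now known that many bounded entropies fail the condition at every scale
\citep{Reid:2015,Mhammedi:2018}. These include the quadratic entropy and the other
Tsallis entropies of order above one, which give sparse mixtures. However, the
failure of a sufficient condition is not a lower bound. The algorithm might
recover in one round what it lost in another, or it might be repaired by
adapting its learning rate. We determine how much can be gained in these ways.

For an entropy $\Phi(\mu)=\sum_\theta\phi(\mu_\theta)$, the answer depends on the
ratio $h(w)=w\phi''(w)$ of its curvature to that of Shannon entropy. The table
gives the order of the smallest worst-case regret that any schedule of learning
rates attains with $N\ge4$ experts in $T$ rounds. Each entry is capped at $T$.
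\begin{center}
\begin{tabular}{lcc}
\toprule
Entropy & $h(w)$ & Regret\\
\midrule
Tsallis, $0<q<1$ & $w^{q-1}$ & $N^{1-q}$\\
Shannon & $1$ & $\ln N$\\
A flatter Legendre entropy & $1/\ln(e/w)$ & $\ln(NT)\ln\ln N$\\
Tsallis, $q>1$ & $w^{q-1}$ & $(NT)^{1-1/q}$\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows, every constant rate chosen independently of $T$ gives
linear regret.

\subsection{Expert Advice and Generalised Mixability}

Let $X$ be a finite set of at least two observations and $\Theta$ a set of
$N\ge2$ experts. Throughout, the loss $\ell:\DX\to[0,\infty]^X$ is continuous and
has the following properties.
\begin{enumerate}
\item It is \emph{proper}: $\inner{p,\ell(p)}\le\inner{p,\ell(p')}$ for all $p,p'$.
\item It is \emph{$\eta_0$-mixable} for some $\eta_0>0$: for all $\mu\in\DT$ and
all predictions $(p_\theta)_{\theta\in\Theta}$, some $p\in\DX$ satisfies
\begin{equation}\label{eq:vovk}
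\ell_x(p)\le-\frac1{\eta_0}\ln\sum_\theta\mu_\theta e^{-\eta_0\ell_x(p_\theta)}
\qquad\text{for all }x\in X.
\end{equation}
We call such a $p$ a \emph{Vovk substitution} for $\mu$.
\item Near some point $r$ in the relative interior of $\DX$, it is finite and
twice continuously differentiable, with injective derivative.
\end{enumerate}
Log loss and Brier loss are examples.

In round $t$ the experts announce advice $p^t_\theta$ with finite loss vectors,
the player predicts $p^t$, and $x^t$ is observed. We write
$\alpha_\theta(x)=\ell_x(p_\theta)$ for the assessment of the advice and
$\alpha^t\in\R^\Theta$ for its realised value in round $t$. The \emph{state} is
$v^t=-\sum_{i\le t}\alpha^i$, so the regret after $T$ rounds is
$\sum_{t\le T}\ell_{x^t}(p^t)+\max_\theta v^T_\theta$. Players are deterministic.
We write $R_T$ for the supremum of a player's regret over all advice and
observations.

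An \emph{entropy} is a continuous, strictly convex function $\Phi:\DT\to\R$. We
normalise it to have minimum $0$, call its minimiser $\pi$ the prior, and put
$D=\max_\theta\Phi(\delta_\theta)$, where $\delta_\theta$ is the point mass at
$\theta$. A differentiable entropy with a separately chosen prior is put in this
form by replacing it with the Bregman divergence $D_\Phi(\cdot,\pi)$. For a
learning rate $\eta>0$, define the \emph{potential} and the \emph{mix loss}
\[
\Psi_\eta(v)=\max_{\mu\in\DT}\ \inner{\mu,v}-\frac1\eta\Phi(\mu),
\qquad
M_\eta(v,\alpha)=\Psi_\eta(v)-\Psi_\eta(v-\alpha).
\]

\begin{definition}\label{def:defect}
The \emph{mixability defect} at $v\in\R^\Theta$ is
\begin{equation}\label{eq:defect}
\eps_\eta(v)=\sup_{(p_\theta)}\ \min_{p\in\DX}\ \max_{x\in X}\
\ell_x(p)-M_\eta(v,\alpha(x)).
\end{equation}
The loss is \emph{$\Phi$-mixable} if $\eps_1(v)=0$ for all $v$.
\end{definition}

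The defect is nonnegative, by properness applied to the advice $p_\theta\equiv r$.
For $v=\nabla\Phi(\mu)$ the condition is the one in \citet[Lemma~4]{Reid:2014}.
Any other subgradient at such a $\mu$ gives a mix loss at least as large, so the
two definitions agree for differentiable entropies.

In round $t$, the \emph{generalised aggregating algorithm} (GAA) with rate
$\eta_t$ holds the mixture $\nabla\Psi_{\eta_t}(v^{t-1})$ and uses a
\emph{substitution rule} to produce a prediction. The \emph{canonical} rule plays a
minimising $p$ in \eqref{eq:defect}. It satisfies the mixability inequality
whenever that is possible, and otherwise violates it as little as possible. A
\emph{schedule} chooses $\eta_t>0$ as an arbitrary function of $T$ and of the
first $t-1$ rounds.

\begin{theorem}[\citealp{Reid:2014}]\label{thm:rfw}
If $\ell$ is $\Phi$-mixable, the canonical GAA with rate $1$ has $R_T\le D$ for
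all $T$.
\end{theorem}

\subsection{Contributions}

A lower bound for the GAA has to restrict the substitution rule, since an
arbitrary rule could ignore the mixture and run Vovk's algorithm. We use a local
condition called \emph{$\kappa$-faithfulness} (Definition~\ref{def:faithful}). It
holds, with $\kappa$ depending only on $\ell$, for the canonical rule, the weighted
average, every Vovk substitution, and every prediction that satisfies the
$\Phi$-mixability inequality.

Our first result is a converse to Theorem~\ref{thm:rfw}. Its hypothesis is
necessary even for sublinear regret, and its constant is exact.

\begin{theorem}\label{thm:dichotomy}
Consider any entropy $\Phi$ and any faithful GAA with rate $1$. Then
$\lim_{T\to\infty}R_T\ge D$. If $\ell$ is not $\Phi$-mixable, then
$\liminf_{T\to\infty}R_T/T>0$.
\end{theorem}

A positive defect can still be made small by tuning the rate to the horizon.
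Write $\max v=\max_\theta v_\theta$ and $\osc v=\max v-\min_\theta v_\theta$.
Keeping the defects in the proof of Theorem~\ref{thm:rfw} leads to the bound
\[
U_T(\eta)=\sup_{\osc v\le T}\bigl(\max v-\Psi_\eta(v)\bigr)
+T\sup_{\osc v\le T}\eps_\eta(v),
\]
whose first term is at most $D/\eta$. This bound charges the worst defect in every
round. Nevertheless, it is tight for every entropy.

\begin{theorem}\label{thm:tuned}
Suppose $\ell$ takes values in $[0,1]$. There are $K,c>0$, depending only on
$\ell$ and $\kappa$, such that for all $N$, $T$, $\Phi$ and $\eta$:
\begin{enumerate}
\item the canonical GAA with rate $\eta$ has $R_T\le U_T(\eta)$;
\item every $\kappa$-faithful GAA with rate $K\eta$ has $R_T\ge c\,U_T(\eta)$.
\end{enumerate}
The best regret over constant rates is therefore of order $\inf_\eta U_T(\eta)$.
\end{theorem}

For separable entropies we obtain a formula, and the lower bound extends to all
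schedules. Let $\Phi(\mu)=\sum_\theta\phi(\mu_\theta)-N\phi(1/N)$, where $\phi$ is
continuous on $[0,1]$ and twice continuously differentiable on $(0,1]$. We call
$\Phi$ \emph{regular} if $h(w)=w\phi''(w)$ is positive and, for some $\beta\ge0$ and
$0\le\gamma<1$,
\begin{equation}\label{eq:regular}
(u/w)^\beta\le h(u)/h(w)\le(w/u)^\gamma\qquad\text{for }0<u\le w\le1.
\end{equation}

\begin{theorem}\label{thm:adaptive}
Let $\Phi$ be regular, $N\ge4$ and $T\ge1$, and put
\[
Q=\sup_{0<w\le1}\ \min\Bigl\{T,\ NTw,\ \frac{D}{h(w)}\Bigr\}.
\]
The canonical GAA with a suitable constant rate has $R_T\le CQ$. Every
$\kappa$-faithful GAA, with any schedule, has $R_T\ge cQ$. Here $C$ depends only
on $\ell$, and $c>0$ only on $\ell,\kappa,\beta,\gamma$.
\end{theorem}

\citet{Reid:2014} describe their update both as an accumulation of losses in the
dual space, which is the form used above, and as a Bregman step from the previous
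mixture. At a constant rate these agree for Legendre entropies, but they can
differ when mixtures reach the boundary. Theorem~\ref{thm:primal} shows that $Q$
governs the second form too.

\subsection{Related Work}

Mixability and the aggregating algorithm are due to \citet{Vovk:1990,Vovk:1998}.
The regret $(\ln N)/\eta_0$, for the largest admissible $\eta_0$, is optimal among
all algorithms as $N\to\infty$ \citep{Haussler:1998,Vovk:1998}. It is also optimal
for each $N$, by a theorem of Watkins \citep[see][]{Vovk:2009}. These lower bounds
do not grow with $T$ and do not distinguish between entropies.

The closest work concerns the condition of $\Phi$-mixability. \citet{Reid:2015}
show that, for non-trivial curved losses, it requires $\Phi$ to be Legendre.
\citet{Mhammedi:2018} prove, under smoothness assumptions, that it holds exactly
when $\eta_\ell\Phi+H$ is convex, where $\eta_\ell$ is the mixability constant and
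$H$ is Shannon entropy. They deduce that Shannon entropy minimises the bound in
Theorem~\ref{thm:rfw}. Their criterion already shows that the last two rows of
our table fail the condition. Our contribution is to determine the regret that
the algorithm actually incurs.

Splitting regret into a potential term and a sum of mixability gaps is standard
\citep{deRooij:2014}. Polynomial potentials, which produce the same mixtures as
Tsallis entropies of order $q>1$, are usually analysed for convex losses, with
bounds of order $\sqrt T$ when $q\le2$ \citep[Chapter~2]{CesaBianchi:2006}.
Theorem~\ref{thm:adaptive} shows that, for mixable losses, tuned Tsallis updates
have a smaller exponent when $q<2$.

Our adversaries use two known ideas. Drawing the observation from a distribution
for which a reference prediction is optimal is a standard device
\citep{Haussler:1998}. Combining a straight path with a repeated loop is how
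\citet{Gravin:2017} obtain sharp lower bounds for exponential weights under linear
loss. For a mixable loss, each step of a loop also gives the player a gain from
curvature, and the main difficulty is to control that gain for an arbitrary
entropy. \citet{Johnson:2025} prove lower bounds for separable regularisers with
decreasing rates in a different setting, online convex optimisation on
$\ell_p$-balls.

\section{Faithful Substitution}

This section reduces the adversary's task to two moves. One steers the state in
any chosen direction at a second-order cost. The other perturbs the state at
random, in a way from which the player cannot profit.

\subsection{Preliminaries}

Since $\Phi$ is strictly convex, $\Psi_\eta$ is differentiable and its gradient is
the maximising mixture. From the definition,
\begin{gather*}
\Psi_\eta(0)=0,\qquad \Psi_\eta(v+b\ones)=\Psi_\eta(v)+b,\qquad
\Psi_{K\eta}(v/K)=\Psi_\eta(v)/K,\\
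0\le\max v-\Psi_\eta(v)\le D/\eta .
\end{gather*}
States that differ by a multiple of $\ones$ have the same mixtures and mix losses,
so we identify them. Convexity gives
\begin{equation}\label{eq:sandwich}
\inner{\nabla\Psi_\eta(v-\alpha),\alpha}\le M_\eta(v,\alpha)\le
\inner{\nabla\Psi_\eta(v),\alpha}.
\end{equation}
At a constant rate, call $g_t=\ell_{x^t}(p^t)-M_\eta(v^{t-1},\alpha^t)$ the
\emph{gap} of round $t$. The mix losses telescope, so
\begin{equation}\label{eq:identity}
\text{regret after $T$ rounds}=\sum_{t=1}^Tg_t+\max v^T-\Psi_\eta(v^T).
\end{equation}
Squares and exponentials of vectors are taken coordinatewise.

\subsection{Faithful Rules}

\begin{definition}\label{def:faithful}
Consider a round with state $v$, rate $\eta$ and mixture $\mu$, in which all advice
lies within distance $1/\kappa$ of $r$. A rule is \emph{$\kappa$-averaging} if, in
every such round, its prediction $p$ satisfies
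\begin{equation}\label{eq:averaging}
\ell_x(p)\ge\inner{\mu,\alpha(x)}-\kappa\sum_\theta\mu_\theta\|p_\theta-r\|^2
\end{equation}
for all $x$. It is \emph{$\kappa$-faithful} if, in every such round and for each
$x$, either \eqref{eq:averaging} holds or $\ell_x(p)\ge M_\eta(v,\alpha(x))$. It is
\emph{faithful} if it is $\kappa$-faithful for some $\kappa$.
\end{definition}

The rule may depend on the whole history, and nothing is required of it in other
rounds.

\begin{lemma}\label{lem:rules}
The following hold for all $\kappa$ above a threshold that depends only on $\ell$.
\begin{enumerate}
\item The weighted average $p=\sum_\theta\mu_\theta p_\theta$ is $\kappa$-averaging.
\item Any rule with $\ell_x(p)\le\inner{\mu,\alpha(x)}$ for all $x$ is
$\kappa$-averaging. This includes Vovk substitutions and predictions with
$\ell_x(p)\le M_\eta(v,\alpha(x))$ for all $x$.
\item The canonical rule is $\kappa$-faithful.
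\end{enumerate}
\end{lemma}

\begin{proof}
Let $S=\sum_\theta\mu_\theta\|p_\theta-r\|^2$. The first claim follows from Taylor's
theorem at $p$, since $\sum_\theta\mu_\theta\|p_\theta-p\|^2\le S$.

For the second, $\inner{r,\ell(\cdot)}$ is minimised at $r$ and is twice
continuously differentiable nearby. Hence
\[
\sum_xr(x)\bigl(\inner{\mu,\alpha(x)}-\ell_x(p)\bigr)
\le\sum_\theta\mu_\theta\inner{r,\ell(p_\theta)-\ell(r)}=O(S).
\]
Each term on the left is nonnegative and each $r(x)$ is positive, which gives
\eqref{eq:averaging}. The two examples satisfy the hypothesis by Jensen's
inequality and by \eqref{eq:sandwich}.

For the third, note that the derivative of $\ell$ at $r$ is injective and, by
properness, has image orthogonal to $r$. So $(p,b)\mapsto\ell(p)-b\ones$ has
invertible derivative at $(r,0)$. By \eqref{eq:sandwich}, $y_x=M_\eta(v,\alpha(x))$
lies between the extreme entries of $\alpha(x)$. Thus $y$ is close to $\ell(r)$,
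uniformly in $\Phi$, $\eta$ and $v$, and the inverse function theorem gives an
interior $\tilde p$ and a number $b$ with $\ell(\tilde p)=y+b\ones$. A canonical
$p$ satisfies $\ell(p)\le\ell(\tilde p)$ coordinatewise, and properness at
$\tilde p$ forces equality. If $b\ge0$, then $\ell_x(p)\ge y_x$ for all $x$. If
$b<0$, the second claim applies.
\end{proof}

\subsection{Pushes and Tosses}

There are an observation $x_0$ and a line through $r$ along which $\ell_{x_0}$ has
nonzero derivative. Parametrise a short piece of this line as $p(s)$,
$|s|\le\sigma_0$, so that $p(0)=r$ and the differences
$a_x(s)=\ell_x(p(s))-\ell_x(r)$ satisfy $a_{x_0}(s)=s$. By smoothness and
properness there is an integer $C_0\ge1$ with
\[
|a_x(s)|\le C_0|s|,\qquad \sum_xr(x)a_x(s)\le C_0s^2,\qquad
\kappa\|p(s)-r\|^2\le C_0s^2 .
\]
Shrink $\sigma_0$ so that $\sigma_0\le1/(2C_0)$ and $\|p(s)-r\|\le1/\kappa$. Put
$r_0=r(x_0)$. These constants depend only on $\ell$ and $\kappa$.

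For a vector $s\in[-\sigma_0,\sigma_0]^\Theta$, both of the following moves give
expert $\theta$ the advice $p(s_\theta)$. In these moves we subtract $\ell_x(r)$
from everyone's loss, which changes neither regrets nor gaps. We write $\rel$ for
the player's loss after this subtraction.

A \emph{push by $s$} uses the observation $x_0$. The experts lose $s$. By
Definition~\ref{def:faithful} and \eqref{eq:sandwich}, a $\kappa$-faithful player
loses
\begin{equation}\label{eq:push}
\rel\ \ge\ \min\bigl\{M_\eta(v,s),\ \inner{\mu,s}-C_0\inner{\mu,s^2}\bigr\}
\ \ge\ M_\eta(v,s)-C_0\inner{\mu,s^2}.
\end{equation}

A \emph{toss with $s$} draws the observation from $r$. For any player, the
experts' loss vector $\alpha$ and the player's loss satisfy
\begin{equation}\label{eq:toss}
\E\rel\ge0,\qquad \E\alpha_\theta\le C_0s_\theta^2,\qquad
|\alpha_\theta|\le C_0|s_\theta|,\qquad \Pr(\alpha=s)\ge r_0 .
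\end{equation}

A toss with $s=0$ has an outcome that does not decrease the regret, so $R_T$ is
nondecreasing in $T$ and the adversary may stop early. An initial toss with
$s=-\sigma_0\delta_\theta$ gives expected regret at least $r_0\sigma_0$. Hence every
player has
\begin{equation}\label{eq:floor}
R_T\ge r_0\sigma_0\qquad\text{for all }T\ge1.
\end{equation}
We use this to absorb additive constants in lower bounds.

The next lemma lets the adversary reach any state at almost no cost.

\begin{lemma}\label{lem:ray}
Consider a $\kappa$-faithful GAA with constant rate $\eta$. Let $v\in\R^\Theta$ and
$n\ge1$ satisfy $\sigma:=\osc(v)/n\le\sigma_0$. The adversary can reach the state
$v$ in the first $n$ rounds with regret at least
\[
(1-C_0\sigma)\bigl(\max v-\Psi_\eta(v)\bigr)-C_0\sigma^2 .
\]
\end{lemma}

\begin{proof}
Push $n$ times by $s=((\max v)\ones-v)/n$, whose entries lie in $[0,\sigma]$. The
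best expert loses $0$, and the mix losses sum to $A=\max v-\Psi_\eta(v)$. Let
$\mu^j=\nabla\Psi_\eta(-js)$. By \eqref{eq:sandwich} the $j$th mix loss is at least
$\inner{\mu^j,s}\ge0$, so
\[
\sum_{j=0}^{n-1}\inner{\mu^j,s^2}\le\sigma\sum_{j=0}^{n-1}\inner{\mu^j,s}
\le\sigma(\sigma+A).
\]
Summing \eqref{eq:push} completes the proof.
\end{proof}

\section{The Regret of the Generalised Aggregating Algorithm}

We first treat constant rates and arbitrary entropies, and then schedules and
separable entropies.

\subsection{The proof of Theorem~\ref{thm:dichotomy}}

\begin{proof}
Apply Lemma~\ref{lem:ray} to $v=b\delta_\theta$ with $b>0$, and let $n\to\infty$.
This gives
\[
\lim_TR_T\ge b-\Psi_1(b\delta_\theta)=\min_{\mu\in\DT}\ b(1-\mu_\theta)+\Phi(\mu).
\]
The right side tends to $\Phi(\delta_\theta)$ as $b\to\infty$, which proves the
first claim.

Suppose $\ell$ is not $\Phi$-mixable. Then there are a state $v$, advice
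$(p_\theta)$ and $\delta>0$ such that every prediction has gap at least $2\delta$ on
some observation. The adversary reaches $v$ by Lemma~\ref{lem:ray} and then repeats
the following cycle. It presents $(p_\theta)$, chooses an observation $x$ with gap
at least $2\delta$, and pushes $n$ times by $-\alpha(x)/n$.

The cycle returns the state to $v$. By \eqref{eq:push}, the gaps of the pushes sum
to at least $-C_0\|\alpha(x)\|_\infty^2/n$. Fix $n$ so large that, for every $x$,
the pushes are admissible and this quantity is at least $-\delta$. By
\eqref{eq:identity}, the regret then grows by at least $\delta$ every $n+1$ rounds.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:tuned}}

The cycle just used is long when the defect is small. For a tight bound we need to
return in a single push, whose cost depends on the mixture at the far end of the
cycle. For a general entropy that mixture may be very different from the one at the
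start. The second part of the next lemma controls the difference.

Assume $\ell$ takes values in $[0,1]$, and fix $\eta$. Let $b=\min\{\eta_0,1\}$,
$a=b/4$ and $\mu_v=\nabla\Psi_\eta(v)$, and define
\begin{gather*}
d_v(u)=\Psi_\eta(v+u)-\Psi_\eta(v)-\inner{\mu_v,u},\qquad
V_v(u)=\inner{\mu_v,u^2},\\
e(v)=\max_{\|u\|_\infty\le1}\ d_v(u)-aV_v(u).
\end{gather*}
Note that $d_v\ge0$ and $0\le e(v)\le2$.

\begin{lemma}\label{lem:transfer}
For all $v$ and all $u$ with $\|u\|_\infty\le1$:
\begin{enumerate}
\item $\eps_\eta(v)\le e(v)$;
\item $V_{v+u}(u)\le3V_v(u)+2e(v)+2e(v+u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given advice, let $p$ be a Vovk substitution for $\mu_v$. By Jensen's inequality,
\eqref{eq:vovk} also holds with $b$ in place of $\eta_0$. Fix $x$ and let
$z=\inner{\mu_v,\alpha(x)}\ones-\alpha(x)$. Then $\|z\|_\infty\le1$,
$\inner{\mu_v,z}=0$ and $M_\eta(v,\alpha(x))=\inner{\mu_v,\alpha(x)}-d_v(z)$. We have
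$\exp(y)\ge1+y+y^2/3$ for $|y|\le1$, and $\ln(1+y)\ge3y/4$ for $0\le y\le1/3$. Hence
\[
\ell_x(p)\le\inner{\mu_v,\alpha(x)}-\frac1b\ln\inner{\mu_v,\exp(bz)}
\le\inner{\mu_v,\alpha(x)}-aV_v(z),
\]
which proves the first claim.

For the second, put $v'=v+u$. Convexity gives
$\Psi_\eta(v+u^2)\ge\Psi_\eta(v')+\inner{\mu_{v'},u^2-u}$, which rearranges to
\[
V_{v'}(u)-V_v(u)\le d_v(u^2)+d_{v'}(-u).
\]
Since $u^4\le u^2$, the right side is at most $e(v)+aV_v(u)+e(v')+aV_{v'}(u)$. The
claim follows because $a\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
All states in a game of $T$ rounds have $\osc v^t\le T$. So the upper bound follows
from \eqref{eq:identity} and \eqref{eq:defect}.

For the lower bound, let
\[
C_1=C_0+4C_0^3\,3^{C_0},\qquad K=\max\{6C_0/\sigma_0,\ C_1/(r_0a)\}.
\]
At the state $v/K$, a player with rate $K\eta$ holds the mixture $\mu_v$. If
$\osc v\le3C_0T$, then by Lemma~\ref{lem:ray} the adversary can reach this state in
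$\lceil T/2\rceil$ rounds with regret at least
\begin{equation}\label{eq:first-term}
\frac{\max v-\Psi_\eta(v)}{2K}-1 .
\end{equation}
This accounts for the first term of $U_T(\eta)$.

For the second term, let $E_j=\sup\{e(v):\osc v\le T+2C_0j\}$. We claim that
\begin{equation}\label{eq:second-term}
R_T\ge\frac{r_0}{16K}\,TE_0-2 .
\end{equation}
If $E_{j+1}\ge2E_j$ for all $0\le j<T$, then $TE_0\le T2^{1-T}\le1$ and the claim is
trivial. Otherwise fix $j<T$ with $E_{j+1}<2E_j$. Choose $v$ with
$\osc v\le T+2C_0j$ and $u$ with $\|u\|_\infty\le1$ such that, writing $V=V_v(u)$,
\[
d_v(u)\ge aV+E_j/2 .
\]
We construct a cycle of two rounds at the state $v/K$.

First consider a toss with $-u/K$, and write the experts' losses as $-z/K$. The gap
is $\rel+(\inner{\mu_v,z}+d_v(z))/K$. By \eqref{eq:toss}, its expectation is at least
\[
\frac{r_0\,d_v(u)}{K}-\frac{C_0V}{K^2}.
\]
The adversary chooses an observation whose gap is at least this large. The state
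becomes $(v+z)/K$, where $|z_\theta|\le C_0|u_\theta|$.

Next, a push by $z/K$ restores the state. By \eqref{eq:push}, its gap is at least
$-C_0V_{v+z}(z)/K^2$. Every point of the segment from $v$ to $v+z$ has oscillation
at most $T+2C_0(j+1)$. By Lemma~\ref{lem:transfer}, each of the $C_0$ steps $z/C_0$
along this segment at most triples the quantity $V_{\cdot}(z/C_0)+2E_{j+1}$. Therefore
\[
V_{v+z}(z)\le C_0^2\,3^{C_0}(V+4E_j).
\]

By the choice of $K$, and since $a\le1/4$, the two gaps sum to at least
\[
\frac{r_0(aV+E_j/2)}{K}-\frac{C_1(V+E_j)}{K^2}\ \ge\ \frac{r_0E_j}{4K}
\ \ge\ \frac{r_0E_0}{4K}.
\]
The adversary reaches $v/K$ with regret at least $-1$ by \eqref{eq:first-term}, and
then runs $\lfloor T/4\rfloor$ cycles. By \eqref{eq:identity}, this proves
\eqref{eq:second-term}.

Finally, $E_0\ge\sup_{\osc v\le T}\eps_\eta(v)$ by Lemma~\ref{lem:transfer}. Combining
\eqref{eq:first-term}, \eqref{eq:second-term} and \eqref{eq:floor} gives
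$R_T\ge c\,U_T(\eta)$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:adaptive}}

From now on $\Phi$ is regular. Extend $\phi'$ to a continuous, strictly increasing
function on $(0,\infty)$ that is unbounded above. Let $\psi$ be its inverse, with
$\psi(y)=0$ for $y\le\phi'(0):=\lim_{w\downarrow0}\phi'(w)$. The optimality
conditions for $\mu=\nabla\Psi_\eta(v)$ are
\begin{equation}\label{eq:kkt}
\mu_\theta=\psi(\eta v_\theta-\lambda),
\end{equation}
where $\lambda$ is the unique number for which the weights sum to one. It is
nondecreasing in each coordinate of $v$. The vector
$\nabla\Phi(\mu)=(\phi'(\mu_\theta))_\theta$ is finite, because $\mu$ has no zero
entries when $\phi'(0)=-\infty$.

For the upper bound, we show that a shortage of curvature at weights below $w_0$
costs $O(Nw_0)$ per round. For any $\mu$ with finite $\nabla\Phi(\mu)$, define
\[
\widetilde M_\eta(\mu,\alpha)=\min_{\mu'\in\DT}\ \inner{\mu',\alpha}+\frac1\eta D_\Phi(\mu',\mu).
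\]

\begin{lemma}\label{lem:floor}
We have $M_\eta(v,\alpha)\ge\widetilde M_\eta(\nabla\Psi_\eta(v),\alpha)$. Moreover,
suppose $0<w_0\le1$ and $h\ge\eta/\eta_0$ on $[w_0,1]$. Let $\nu\in\DT$ be
proportional to $(\max\{\mu_\theta,w_0\})_\theta$. Then
\[
\widetilde M_\eta(\mu,\alpha)\ge-\frac1{\eta_0}\ln\inner{\nu,e^{-\eta_0\alpha}}-\frac{Nw_0}{\eta_0}.
\]
\end{lemma}

\begin{proof}
For $\mu=\nabla\Psi_\eta(v)$, the definition of $\Psi_\eta$ gives
\[
M_\eta(v,\alpha)=\min_{\mu'\in\DT}\ \inner{\mu',\alpha}
+\frac{\Phi(\mu')-\Phi(\mu)}{\eta}-\inner{v,\mu'-\mu}.
\]
Optimality of $\mu$ gives $\inner{\eta v-\nabla\Phi(\mu),\mu'-\mu}\le0$, which proves
the first claim.

For the second, take $y,z\in[0,1]$ and put $\bar z=\max\{z,w_0\}$. The integral of
$|y-w|/w$ over the interval between $y$ and $\bar z$ equals $y\ln(y/\bar z)-y+\bar z$.
The part of that interval below $w_0$, if there is one, is $[y,w_0]$, and it
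contributes at most $w_0$. The part above $w_0$ lies between $y$ and $z$, and there
$1/w\le(\eta_0/\eta)\phi''(w)$. Hence
\[
\frac{\eta_0}{\eta}\int_z^y(y-w)\phi''(w)\,dw\ \ge\ y\ln(y/\bar z)-y+\bar z-w_0 .
\]
Sum this over the pairs $(y,z)=(\mu'_\theta,\mu_\theta)$. With
$L=\sum_\theta\max\{\mu_\theta,w_0\}$ we obtain
\[
\frac{\eta_0}{\eta}D_\Phi(\mu',\mu)\ge\KL(\mu'\|\nu)+(L-1-\ln L)-Nw_0
\ge\KL(\mu'\|\nu)-Nw_0 .
\]
The claim follows because the minimum over $\mu'$ of
$\eta_0\inner{\mu',\alpha}+\KL(\mu'\|\nu)$ is $-\ln\inner{\nu,e^{-\eta_0\alpha}}$.
\end{proof}

The lower bound uses two distances in the dual space. One is the distance an expert
must travel to take most of the weight. The other is the distance that changes a
weight near $w$ by a constant factor.

\begin{lemma}\label{lem:lengths}
Let $N\ge4$ and $0<w\le1/2$. Put
\[
\Gamma=\phi'(2/3)-\phi'(2/N),\qquad \Lambda=\phi'(2w)-\phi'(w/2).
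\]
Then $\Gamma\asymp D$ and $\Lambda\asymp h(w)$, with constants depending only on
$\beta$ and $\gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:regular}, $h$ changes by at most a constant factor when its argument
doubles. Since $\phi''(u)=h(u)/u$, this gives $\Lambda\asymp h(w)$. Taylor's formula
at $1/N$ gives
\[
D=(N-1)\int_0^{1/N}h(u)\,du+\int_{1/N}^1(1-u)\frac{h(u)}u\,du .
\]
Hence $D\ge\Gamma/3$. By \eqref{eq:regular} the first term is at most
$h(1/N)/(1-\gamma)$, so $D\le\Gamma+O\bigl(h(2/N)+h(2/3)\bigr)$. The interval
$[2/N,2/3]$ contains both $[2/N,8/(3N)]$ and $[1/2,2/3]$. Therefore $h(2/N)$ and
$h(2/3)$ are both $O(\Gamma)$.
\end{proof}

The adversary below responds to the rate chosen in each round. If the rate is small,
it rewards an expert whom the player is slow to trust. If the rate is large, it
exploits the instability of the weights near $w$. Both kinds of gain are measured
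against the same fixed mixture, so they add up however the player alternates.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
\emph{Upper bound.} Suppose $Q<T/2$, and put $w_0=2Q/(NT)$ and $\eta=\eta_0D/Q$. For
$w\ge w_0$ we have $\min\{T,NTw\}>Q$, so $h(w)\ge D/Q=\eta/\eta_0$.
Lemma~\ref{lem:floor} and a Vovk substitution for $\nu$ give $\eps_\eta\le Nw_0/\eta_0$.
By \eqref{eq:identity},
\[
R_T\le D/\eta+NTw_0/\eta_0=3Q/\eta_0 .
\]
If $Q\ge T/2$, take $\eta=D/T$. Assessments are nonnegative, hence so are their mix
losses. Thus $\eps_\eta\le\max_x\ell_x(r)$ and $R_T=O(T)=O(Q)$.

\medskip\noindent
\emph{Lower bound.} Fix $0<w\le1/12$ and take $\Gamma$ and $\Lambda$ from
Lemma~\ref{lem:lengths}. Put
\[
k=\min\Bigl\{\Bigl\lfloor\frac N4\Bigr\rfloor,\Bigl\lfloor\frac1{12w}\Bigr\rfloor\Bigr\},
\qquad m=kw,\qquad
\sigma=\min\Bigl\{\frac{\sigma_0}3,\frac{r_0}{90C_0}\Bigr\},\qquad \xi=\frac{\sigma m}5 .
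\]
Then $\min\{1,Nw\}/24\le m\le1/12$. Divide the experts into two groups $I$ and $J$ of
size $k$, a single expert $*$, and a remainder $Z$. Note that $|Z|+1\ge N/2\ge2$.
Members of a group always receive the same advice, and we write $v_I,v_J$ for their
common state coordinates. The experts in $Z$ always predict $r$.

Let $\rho\in\DT$ put weight $w$ on each expert of $I\cup J$, and weight $1-2m\ge5/6$
on $*$. The \emph{gain} of a round is $\rel-\inner{\rho,\alpha}$. The regret is at
least the sum of the gains.

To \emph{raise} a set $S$ is to push by $s=-\sigma\ones_S$, and to \emph{lower} it is
to push by $s=\sigma\ones_S$. Let $\mu^+=\nabla\Psi_{\eta_t}(v^{t-1}-s)$, computed with
the current rate. Since $C_0\sigma\le1/8$, the first inequality of \eqref{eq:push} and
\eqref{eq:sandwich} give
\begin{equation}\label{eq:prices}
\rel\ge-\tfrac98\sigma\mu^+(S)\ \text{ when raising},\qquad
\rel\ge\tfrac78\sigma\mu^+(S)\ \text{ when lowering}.
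\end{equation}

Call round $t$ \emph{slow} if $\eta_t\sigma<\Lambda$, and \emph{fast} otherwise. The
adversary knows which case holds before it gives advice. Call the state
\emph{separated} if $|v_I-v_J|\ge3\sigma$. Let $W$ be the total gain so far, plus
$\xi$ if the state is separated. The adversary stops once it has played $T$ rounds or
$\lfloor\Gamma/\Lambda\rfloor$ slow rounds. Until then it plays as follows. By
symmetry we describe its move when $v_I\ge v_J$.

\smallskip\noindent
\emph{Slow round.} Raise $*$. If this is the $n$th slow round, then afterwards $*$
leads the experts of $Z$ by $n\sigma$, and $\eta_tn\sigma\le n\Lambda\le\Gamma$. Under
$\mu^+$, each expert of $Z$ has weight at most $1/(|Z|+1)\le2/N$. Its argument of
$\psi$ in \eqref{eq:kkt} is therefore at most $\phi'(2/N)$. So the argument for $*$
is at most $\phi'(2/3)$, and $\mu^+_*\le2/3$. By \eqref{eq:prices} the gain is at
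least $\sigma(5/6-3/4)=\sigma/12$. Since $\xi\le\sigma/60$, $W$ increases by at least
$\sigma/15$, whatever happens to the separation.

\smallskip\noindent
\emph{Fast round, separated state.} Let $y_I$ and $y_J$ be the arguments of $\psi$ in
\eqref{eq:kkt} before the move. Then
\[
(y_I-\eta_t\sigma)-(y_J+\eta_t\sigma)\ge\eta_t\sigma\ge\Lambda,
\]
so at least one of the following holds.
\begin{itemize}
\item $y_I-\eta_t\sigma\ge\phi'(2w)$. In this case, lower $I$. This cannot increase
$\lambda$, so $\mu^+(I)\ge2m$. The gain is at least $\sigma m(7/4-1)$.
\item $y_J+\eta_t\sigma\le\phi'(w/2)$. In this case, raise $J$. This cannot decrease
$\lambda$, so $\mu^+(J)\le m/2$. The gain is at least $\sigma m(1-9/16)$.
\end{itemize}
Either gain exceeds $2\xi$, so $W$ increases by at least $\xi$.

\smallskip\noindent
\emph{Fast round, state not separated.} Toss with $-3\sigma\ones_I$. By
\eqref{eq:toss}, the expected gain is at least $-9C_0\sigma^2m\ge-r_0\xi/2$, and the
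state becomes separated with probability at least $r_0$. So $W$ increases by at least
$r_0\xi/2$ in expectation.

\smallskip
Given the past, every round played thus increases $W$ by at least $r_0\xi/2$ in
expectation, and every slow round increases it by at least $\sigma/15$. Summing these
conditional expectations up to the stopping time, which is bounded, gives
\[
R_T\ge\min\Bigl\{\frac{r_0\sigma m}{10}\,T,\
\frac{\sigma}{15}\Bigl\lfloor\frac\Gamma\Lambda\Bigr\rfloor\Bigr\}-\xi .
\]
By Lemma~\ref{lem:lengths} and \eqref{eq:floor}, it follows that
$R_T\ge c\min\{T,NTw,D/h(w)\}$. For $w>1/12$, apply this bound to $w/12$ and use
$h(w/12)\le12h(w)$. Taking the supremum over $w$ completes the proof.
\end{proof}

\subsection{Updating From the Previous Mixture}

The second form of the GAA starts from the uniform mixture $\mu^0$, predicts in round
$t$ using $\mu^{t-1}$, and then sets
\begin{equation}\label{eq:primal}
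\mu^t=\argmin_{\mu\in\DT}\ \inner{\mu,\alpha^t}+\frac1{\eta_t}D_\Phi(\mu,\mu^{t-1}).
\end{equation}
As before, $\eta_t$ is chosen before round $t$.

\begin{theorem}\label{thm:primal}
Let $\ell$ take values in $[0,1]$, let $\Phi$ be regular, and let $N\ge4$. The update
\eqref{eq:primal}, with Vovk substitution and a suitable constant rate, has
$R_T\le CQ$. With any $\kappa$-averaging rule and any schedule, it has $R_T\ge cQ$.
The constants depend on the same parameters as in Theorem~\ref{thm:adaptive}.
\end{theorem}

\begin{proof}
The upper bound is trivial if $Q\ge T/2$. Otherwise choose $w_0$ and $\eta$ as before.
First-order optimality in \eqref{eq:primal} gives, for each $\theta$,
\[
\widetilde M_\eta(\mu^{t-1},\alpha^t)\le\alpha^t_\theta+
\frac{D_\Phi(\delta_\theta,\mu^{t-1})-D_\Phi(\delta_\theta,\mu^t)}{\eta}.
\]
For $\alpha\in[0,1]^\Theta$ and $\nu$ as in Lemma~\ref{lem:floor},
\[
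\inner{\nu,e^{-\eta_0\alpha}}\le\inner{\mu,e^{-\eta_0\alpha}}+Nw_0
\le(1+e^{\eta_0}Nw_0)\inner{\mu,e^{-\eta_0\alpha}}.
\]
By that lemma and \eqref{eq:vovk}, the player loses at most
$\widetilde M_\eta(\mu^{t-1},\alpha^t)+(1+e^{\eta_0})Nw_0/\eta_0$ in round $t$.
Summing over $t$ gives $R_T=O(Q)$.

For the lower bound, use the same groups, constants and stopping rule as before. An
averaging rule satisfies \eqref{eq:prices} with the current mixture in place of
$\mu^+$. The update has the form
\[
\mu^t_\theta=\psi\bigl(\phi'(\mu^{t-1}_\theta)-\eta_t\alpha^t_\theta-\lambda_t\bigr),
\]
so members of a group keep a common weight, which we write as $\mu_I$, $\mu_J$ or
$\mu_Z$. Now call the state separated if $\mu_I$ or $\mu_J$ lies outside $(w/2,2w)$.
We check the three cases.

In a slow round, raise $*$. The map $\phi'\circ\psi$ equals
$y\mapsto\max\{y,\phi'(0)\}$, which is nondecreasing and $1$-Lipschitz. Hence
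$\phi'(\mu_*)-\phi'(\mu_Z)$ stays nonnegative, does not increase in fast rounds, and
increases by less than $\Lambda$ in each slow round. It never exceeds $\Gamma$, so
$\mu_*\le2/3$ and the gain is at least $\sigma/12$.

In a fast round with a separated state, lower a group among $I,J$ whose common weight
is at least $2w$, or raise one whose common weight is at most $w/2$. The gain again
exceeds $2\xi$.

In any other fast round, assume $\mu_I\ge\mu_J$ and toss with $-3\sigma\ones_I$. If
$x_0$ occurs and both weights remain in $(w/2,2w)$, then
$\phi'(\mu_I)-\phi'(\mu_J)\ge3\eta_t\sigma>\Lambda$, which is impossible. So the state
becomes separated with probability at least $r_0$.

The increments of $W$ satisfy the same bounds as before, and the conclusion follows.
\end{proof}

\subsection{Examples}

The Tsallis entropy $\phi(w)=w^q/(q(q-1))$, for $q>0$ and $q\neq1$, has $h(w)=w^{q-1}$
and $D=(1-N^{1-q})/(q(q-1))$. Shannon entropy has $h=1$ and $D=\ln N$. For $q<1$ and
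for Shannon entropy, the supremum defining $Q$ is attained at $w=1$, so
$Q=\min\{T,D\}$. For $q>1$ we have $D\asymp1$, and the terms $NTw$ and $w^{1-q}$ cross
at $w=(NT)^{-1/q}$. Hence $Q\asymp\min\{T,(NT)^{1-1/q}\}$.

For the remaining row of the table, take $\phi'(w)=-\ln\ln(e/w)$. This entropy is
bounded and Legendre, and $h(w)=1/\ln(e/w)$ satisfies \eqref{eq:regular} with
$\beta=1$ and $\gamma=0$. Lemma~\ref{lem:lengths} gives $D\asymp\ln\ln N$. Splitting
the supremum at $w=1/(NT)$ shows that $Q=O(\min\{T,D\ln(NT)\})$. The choices $w=1/N$
for $T\le N$, and $w=1/(N\sqrt T)$ for $T>N$, give a matching lower bound.

The last example shows why the rate must be chosen before the advice is seen. Take
square loss $(p-x)^2$ with $x\in\{0,1\}$, and a Tsallis entropy with $q>1$. By
\eqref{eq:kkt}, as $\eta$ varies the mixtures at a state $v$ are exactly those
proportional to $(v_\theta+\tau)_+^{1/(q-1)}$ for some $\tau>-\max v$. A change of
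variable gives
\[
\int_{\R}(v_\theta+\tau)_+^{1/(q-1)}e^{-\tau/2}\,d\tau\ \propto\ e^{v_\theta/2}.
\]
So the exponential weights with rate $1/2$ are an average of these mixtures. By the
intermediate value theorem, for any given advice one of the mixtures has the same
weighted average prediction as the exponential weights. That forecaster has regret at
most $2\ln N$ \citep{Kivinen:1999}. Thus a rate that may depend on the current advice
achieves regret $2\ln N$, whereas a rate that depends on the entire past cannot do
better than order $\min\{T,(NT)^{1-1/q}\}$.

\section{Future Work}

Two questions about adaptive rates remain open.

\subsection*{Three experts}

With two experts, a schedule can reproduce the mixture $\mu$ of Vovk's algorithm by
taking $\eta_t=(\phi'(\mu_1)-\phi'(\mu_2))/(v_1-v_2)$, or any rate when $v_1=v_2$.
Every regular entropy then admits constant regret. Our adversary needs four experts,
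one in each of $I$, $J$, $\{*\}$ and $Z$. We do not know the best regret of a schedule
for three experts, even for the quadratic entropy.

\subsection*{Schedules for non-separable entropies}

Theorem~\ref{thm:tuned} covers every entropy but only constant rates. By varying the
rate, a player can imitate the mixtures of an increasing function of $\Phi$ as well as
those of its multiples. This suggests that the best regret of a schedule depends on the
shape of the level sets of $\Phi$. It would be interesting to find a condition on those
sets that characterises constant regret.

\end{document}
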